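# Exact Minimax Error Probabilities in Regression with One-Sided Errors: Lipschitz and Other Max-Closed Classes

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G05, 62C20; Secondary 62G15.

*Key words and phrases.* Nonparametric regression, frontier estimation, fixed-length confidence interval, renewal measure.

## Abstract

We study regression with independent nonnegative errors whose hazard rates are bounded below by a known constant. The function class is closed under maxima and under addition of constants, and the functional to be estimated commutes with both operations. Under closedness and finiteness conditions, the minimax probability of an error larger than $c$ is found exactly, for every finite design and every $c>0$. It equals $1-1/E\lceil X/2c\rceil$, where $X$ is the error of the envelope estimator at one extremal function under exponential errors. A randomized estimator attains this value. The result covers the value at a point of a Lipschitz function or of a convex Lipschitz function, and the maximum of a Lipschitz function. In the first problem the formula is also exact for i.i.d. exponential errors. On the equidistant design it gives the limiting risk in that problem, in terms of a theta series, for every known log-concave error density whose only discontinuity is a jump at the left end of its support.

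## 1 Introduction

We observe

$$Y_i=f(t_i)+\xi_i,\qquad i\in I, \tag{1}$$

where $I$ is finite, the design points $t_i$ lie in an arbitrary set, and $f$ belongs to a known class $\mathcal F$. A real functional $T(f)$, such as the value of $f$ at a point, is to be estimated. An estimator is judged by the probability that its error exceeds a given $c>0$. Estimators may be randomized.

Korostelev and Spokoiny (1996) studied this probability for $T(f)=f(0)$, the design $t_i=i/n$, $i\in\mathbb Z$, and the class $\Sigma(L)$ of functions with Lipschitz constant $L$. For fixed $c$ and a positive, strictly log-concave error density satisfying a tail condition, they found the exponential rate at which the minimax probability decays. This rate does not determine the probability when $c$ is of the order of the estimation error. In particular, it does not give the shortest fixed-length confidence interval of a prescribed level. We compute the probability itself when the errors have one sign.

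**Assumption 1.** *The errors are independent and nonnegative, and for a known $\lambda>0$,*

$$P(\xi_i>x+y)\le e^{-\lambda y}P(\xi_i>x),\qquad x,y\ge0,\quad i\in I.$$

Let $\mathcal P(\lambda)$ be the set of these joint laws. A log-concave density has a nondecreasing hazard rate, so every log-concave density $p$ on $[0,\infty)$ with $p(0+)\ge\lambda$ is allowed. The minimax risk is

$$R(c)=\inf_{\hat T}\ \sup_{f\in\mathcal F,\ P\in\mathcal P(\lambda)}P_f\big(|\hat T-T(f)|>c\big). \tag{2}$$

**Assumption 2.** *(a) If $f,g\in\mathcal F$ and $a\in\mathbb R$, then $f+a$ and $\max(f,g)$ belong to $\mathcal F$, and*

$$T(f+a)=T(f)+a,\qquad T(\max(f,g))=\max(T(f),T(g)).$$

*(b) The set $\mathcal K=\{(T(f),(f(t_i))_{i\in I}):f\in\mathcal F\}$ is nonempty and closed, and the following quantities are finite:*

$$u_i=\sup_{f\in\mathcal F}\,[f(t_i)-T(f)],\qquad M(y)=\sup\{T(f):f\in\mathcal F,\ f(t_i)\le y_i\text{ for all }i\},\quad y\in\mathbb R^I.$$

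Inequalities between vectors, and the addition of a scalar to a vector, are understood coordinatewise. The statistic $M(Y)$ is the *envelope estimator*. The function $M$ is nondecreasing and satisfies $M(y+a)=M(y)+a$. Hence it is continuous, and its level sets have Lebesgue measure zero.

Let $\eta=(\eta_i)$ consist of independent exponential variables with rate $\lambda$, and put

$$X=M(u+\eta). \tag{3}$$

The law of $X$ has no atoms, and $\min_i\eta_i\le X\le M(u)+\max_i\eta_i$. Our main result is that, under Assumptions 1 and 2, for every $c>0$,

$$R(c)=1-\frac1{E\lceil X/2c\rceil}=1-\Big(\sum_{k=0}^\infty P(X>2ck)\Big)^{-1}. \tag{4}$$

**Example 1.** Let $d$ be a metric, $\mathcal F=\{f:|f(t)-f(t')|\le d(t,t')\}$ and $T(f)=f(t_*)$. This includes the Hölder classes with exponent at most one in any dimension. Put $d_i=d(t_i,t_*)$. Assumption 2 holds with $u_i=d_i$ and $M(y)=\min_i(y_i+d_i)$, so

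$$P(X>x)=\exp\Big(-\lambda\sum_i(x-2d_i)_+\Big). \tag{5}$$

In this example (4) remains true if the errors are known to be i.i.d. exponential with rate $\lambda$. For the class and design of Korostelev and Spokoiny, with $cn/L$ an integer, the risk is exactly

$$1-\frac1{\Theta(2\lambda nc^2/L)},\qquad \Theta(z)=\sum_{k=0}^\infty e^{-zk^2}. \tag{6}$$

For fixed $c$ this decays with exponent $2\lambda c^2/L$, which is what their formula gives when formally applied to the exponential density. At the scale $c\asymp n^{-1/2}$ of the estimation error, all terms of the series contribute.

The location model is the case in which $\mathcal F$ consists of the constants. Then $X$ is exponential, and (4) becomes $e^{-2\lambda c|I|}$, the risk of the Pitman estimator $\min_iY_i-c$. For larger classes the analogous estimator $M(Y)-c$ is generally not minimax.

We prove (4) for a wider family of losses. Let $m$ be a measure on $(0,\infty)$ that is finite on bounded sets, and put

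$$W(x)=1\quad(x<0),\qquad W(x)=m((0,x))\quad(x\ge0).$$

Let $U=\sum_{k\ge0}m^{*k}$ be the renewal measure of $m$. Put $N(x)=U([0,x])$ for $x\ge0$ and $N(x)=0$ for $x<0$. Then

$$N(x)=1+\int N(x-y)\,m(dy),\qquad x\ge0. \tag{7}$$

Throughout we suppose that $Z=EN(X)$ is finite. Theorems 1 and 2 show that

$$\inf_{\hat\theta}\ \sup_{f\in\mathcal F,\ P\in\mathcal P(\lambda)}E_fW(\hat\theta-T(f))=1-\frac1Z. \tag{8}$$

If $m$ is the unit mass at $2c$, then $N(X)=\lceil X/2c\rceil$ almost surely, $Z$ is finite, and the substitution $\hat T=\hat\theta-c$ turns (8) into (4). If $W(x)=x/b$ for $x\ge0$, then $Z=Ee^{X/b}$.

Exact asymptotic minimax constants are known for integrated squared loss (Pinsker, 1980) and for the uniform norm (Korostelev, 1993; Bertin, 2004). Puhalskii and Spokoiny (1998) give a general theory of exact large deviation exponents. At a fixed confidence level, the general results on linear functionals determine the optimal length of a two-sided interval up to a constant factor (Donoho, 1994; Juditsky and Nemirovski, 2009). See Polyanskiy and Wu (2019) and Compton and Valiant (2025) for further results on the accuracy of two-point bounds. Exact finite-sample solutions exist when the two kinds of error are controlled separately (Huber, 1968), for one-sided intervals in Gaussian regression (Armstrong and Kolesár, 2018), and for a bounded normal mean (Zeytinoglu and Mintz, 1984). The use of priors on points spaced $2c$ apart is familiar from the last of these papers. We know of no earlier exact evaluation of a two-sided pointwise minimax risk over a Lipschitz class at a fixed confidence level, even in the limit.

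Work on one-sided errors has concentrated on rates, limit laws of envelope estimators and integrated losses (Korostelev, Simar and Tsybakov, 1995; Gijbels et al., 1999; Hall and Van Keilegom, 2009; Jirak, Meister and Reiß, 2014). The closest papers in method are Reiß and Selk (2017) and Baldin and Reiß (2016). They obtain optimal unbiased estimators of integrals and volumes from the fact that a Poisson process starts afresh beyond its envelope. Our general lower bound uses a version of that fact.

The results have limits. They do not cover errors supported on the whole line, squared loss, or Hölder exponents above one. For a general class $\mathcal F$, the lower bound needs error laws that are unknown and may vary with $i$.

Section 2 contains the lower bounds, first for Example 1 and then in general. The minimax estimator is constructed in Section 3. Section 4 evaluates the limiting risk in three problems. The lemmas are proved in Section 5.

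## 2 Lower Bounds

Let $Q$ be the law of $u+\eta$. Under $Q$ the statistic $M=M(Y)$ is distributed as $X$. Both lower bounds rest on the following lemma.

**Lemma 1.** *Suppose that an estimator $\hat\theta$ and a number $r$ satisfy*

$$E_Q\big[W(\hat\theta-s);\,M\ge s\big]\le r\,Q(M\ge s)\qquad\text{for all }s\ge0. \tag{9}$$

*Then $r\ge1-1/Z$.*

For the indicator loss the reason is simple. An interval of length $2c$ contains at most one of the points $s_k=(2c+\varepsilon)k$, so (9) forces $(1-r)\sum_kQ(M\ge s_k)\le1$.

**Proposition 1.** *In Example 1, let the errors be i.i.d. exponential with rate $\lambda$. Then every estimator satisfies*

$$\sup_{f\in\mathcal F}E_fW(\hat\theta-f(t_*))\ge1-1/Z.$$

*This also holds for an infinite design with finitely many points in each ball, the law of $X$ being given by (5).*

**Proof.** For $s\ge0$ put

$$f_s(t)=\max\{d(t,t_*),\ s-d(t,t_*)\}. \tag{10}$$

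Then $f_s\in\mathcal F$, $f_s(t_*)=s$ and $Q=P_{f_0}$. Up to a $Q$-null set,

$$\{M\ge s\}=\{Y_i\ge f_s(t_i)\text{ for all }i\}.$$

By the lack of memory of the exponential law, $Q(\,\cdot\mid M\ge s)=P_{f_s}$. Thus (9) holds with $r$ equal to the maximal risk, and Lemma 1 applies. ∎

**Remark.** The difference $f_{2c}-f_0$ is the triangular bump that separates the two hypotheses of Korostelev and Spokoiny. This pair accounts for the terms $k=0,1$ in (4). The remaining terms come from $f_{4c},f_{6c},\dots$

In general, $Q(\,\cdot\mid M\ge s)$ is not a law from the model. We show that it is a mixture of laws from the model, all with $T(f)=s$.

Write the elements of $\mathcal K$ as $\vartheta=(\vartheta_T,(\vartheta_i)_{i\in I})$. Fix $s\ge0$. For $C\subset I$ and $y\in\mathbb R^I$, let $g^C(y)$ be the greatest element of

$$\{\vartheta\in\mathcal K:\ \vartheta_T\le s,\ \ \vartheta_i\le y_i\text{ for }i\in C\}. \tag{11}$$

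Such greatest elements are the standard projections of max-plus algebra (Cohen, Gaubert and Quadrat, 2004).

**Lemma 2.** *Under Assumption 2, $g^C(y)$ exists and is a continuous function of $y_C=(y_i)_{i\in C}$. If $y\ge u$, then $g_i^C(y)\ge u_i$ for all $i$. The sets*

$$A_C=\{y:\ g^C_T(y)=s,\ \ g_i^C(y)=y_i\text{ for }i\in C,\ \ g_i^C(y)<y_i\text{ for }i\notin C\},\qquad C\subset I,$$

*form a partition of $\{y:M(y)\ge s\}$.*

**Theorem 1.** *Under Assumption 2, every estimator satisfies*

$$\sup_{f\in\mathcal F,\ P\in\mathcal P(\lambda)}E_fW(\hat\theta-T(f))\ge1-1/Z.$$

*The inequality remains true if $\mathcal P(\lambda)$ is reduced to independent exponential errors with unknown rates $\lambda_i\ge\lambda$.*

**Proof.** It suffices to prove the second statement. Let $r$ be the maximal risk over the reduced family. Fix $s\ge0$ and $C\subset I$ with $Q(A_C)>0$.

Under $Q$, condition on $Y\in A_C$ and on $Y_C$. This fixes $g=g^C(Y)$. The only conditions imposed on the remaining coordinates are $Y_i>g_i$, $i\notin C$. Since $g_i\ge u_i$, the differences $Y_i-g_i$, $i\notin C$, are conditionally independent and exponential with rate $\lambda$. The conditional law of $Y$ is therefore that of model (1) with signal $g\in\mathcal K$, functional value $s$, errors equal to zero on $C$, and exponential errors off $C$.

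Let $\zeta$ be independent of $Y$, with independent exponential coordinates of rate $\nu\ge\lambda$ on $C$ and zero coordinates elsewhere. Conditionally, $Y+\zeta$ follows a law from the reduced family. Hence, for every $H>0$,

$$E_Q\big[\min\{W(\hat\theta(Y+\zeta)-s),H\};\,Y\in A_C\big]\le r\,Q(A_C).$$

The restriction of $Q$ to $A_C$ has a Lebesgue density. Translation is continuous in $L_1$, so the convolution of this restriction with the law of $\zeta$ converges to it in total variation as $\nu\to\infty$. Letting $\nu\to\infty$ and then $H\to\infty$ gives

$$E_Q\big[W(\hat\theta(Y)-s);\,Y\in A_C\big]\le r\,Q(A_C).$$

Summation over $C$ yields (9), and Lemma 1 completes the proof. ∎

## 3 A Minimax Estimator

If $T(f)=\theta$, then $f(t_i)\le\theta+u_i$. Under exponential errors, the amount by which an observation overshoots $\theta+u_i$ then has a known law. The estimator replaces these overshoots by simulated ones. Define

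$$\Phi_i(y,\eta)=\begin{cases}y_i,&y_i<u_i,\\ u_i+\eta_i,&y_i\ge u_i.\end{cases}$$

Independently of the data, draw a pair $(\eta^*,s^*)$ from the probability measure

$$Z^{-1}\,\mathbf 1\{s\le M(u+\eta)\}\,P(d\eta)\,U(ds), \tag{12}$$

and put

$$\theta^*=\max\{\theta:\ M(\Phi(Y-\theta,\eta^*))\ge s^*\}. \tag{13}$$

The function $\theta\mapsto M(\Phi(Y-\theta,\eta^*))$ is nonincreasing and left-continuous. For sufficiently negative $\theta$ it equals $M(u+\eta^*)\ge s^*$, and it tends to $-\infty$ as $\theta\to\infty$. So the maximum exists. Since $\Phi(y,\eta)\le u+\eta$, integration over $s$ in (12) gives

$$P_f(\theta^*\ge\theta)=Z^{-1}E_f\,N\big(M(\Phi(Y-\theta,\eta))\big). \tag{14}$$

Here $\eta$ is as in (3) and is independent of $Y$.

**Lemma 3.** *Let Assumption 1 hold and let $f(t_i)\le u_i$ for all $i$. For $x\ge0$ put $D^x=x+\Phi(Y-x,\eta)$. Then $D^x$ is stochastically smaller than $D^0$. If the errors are i.i.d. exponential with rate $\lambda$, the two vectors have the same law.*

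**Theorem 2.** *Under Assumptions 1 and 2,*

$$E_fW(\theta^*-T(f))\le1-1/Z\qquad\text{for every }f\in\mathcal F.$$

*If the errors are i.i.d. exponential with rate $\lambda$, equality holds for every $f\in\mathcal F$.*

**Proof.** Adding a constant to all observations adds the same constant to $\theta^*$. We may therefore take $T(f)=0$, and then $f(t_i)\le u_i$.

Put $V=M(D^0)$. Each $D_i^0$ equals either $Y_i$ or $u_i+\eta_i$, so $f(t_i)\le D^0_i\le u_i+\eta_i$. It follows that $V\ge0$ and $EN(V)\le Z<\infty$. By (14),

$$P_f(\theta^*\ge0)=Z^{-1}EN(V).$$

For $x>0$, (14) and Lemma 3 give

$$P_f(\theta^*>x)\le P_f(\theta^*\ge x)=Z^{-1}EN(M(D^x)-x)\le Z^{-1}EN(V-x). \tag{15}$$

Consequently,

$$\begin{aligned}E_fW(\theta^*)&=1-P_f(\theta^*\ge0)+\int P_f(\theta^*>x)\,m(dx)\\&\le1-Z^{-1}E\Big[N(V)-\int N(V-x)\,m(dx)\Big]=1-Z^{-1},\end{aligned}$$

where the last step is the renewal equation (7).

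For exponential errors with rate $\lambda$, the last inequality in (15) is an equality by Lemma 3. So is the first, because a translation equivariant statistic has no atoms when $Y$ has a density. ∎

Theorems 1 and 2 prove (8) and (4).

**Example 1, continued.** Here $2d_i+\eta_i^*\ge s^*$ for all $i$. The condition in (13) therefore reduces to $Y_i-\theta\ge\min(d_i,s^*-d_i)$ for all $i$. For the risk (2), write $s^*=2c\kappa$. The minimax estimator $T^*=\theta^*-c$ is

$$T^*=\min_i\big(Y_i+|d_i-c\kappa|\big)-c(\kappa+1),\qquad P(\kappa=k)\propto\exp\Big(-2\lambda\sum_i(ck-d_i)_+\Big),\quad k\ge0.$$

On the line, with $t_*=0$, one evaluates the largest $L$-Lipschitz minorant of the data at the two random points $\pm c\kappa/L$, takes the smaller value, and subtracts $c(\kappa+1)$.

We next compare the optimum with the envelope estimator.

**Corollary 1.** *Under Assumptions 1 and 2,*

$$P(X>s+x)\le P(X>s)P(X>x),\qquad s,x\ge0. \tag{16}$$

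*The maximal risk of $M(Y)-c$ in (2) is $q=P(X>2c)$, and $q/(1+q)\le R(c)\le q$. This estimator is minimax if and only if $P(X>2ck)=q^k$ for all $k\ge1$.*

**Proof.** For every law in the model, $Y-T(f)$ is stochastically smaller than $u+\eta$. Hence $M(Y)-T(f)$ is nonnegative and stochastically smaller than $X$. It is distributed as $X$ under $Q$, which belongs to the model because $(0,u)\in\mathcal K$; see the proof of Lemma 2. This gives the maximal risk.

The proof of Theorem 1 represents $Q(\,\cdot\mid M\ge s)$ as a mixture of laws in the model with $T(f)=s$. Applying the same stochastic bound to each of them gives (16). The remaining statements follow from (4) and (16). ∎

Thus the ratio of the envelope estimator's maximal risk to the minimax risk tends to one as $q\to0$. Their difference cannot be seen in the Bahadur exponent.

## 4 Exact Asymptotics

We first return to a known error density. Let $R_n(c;p)$ be the minimax probability of $|\hat T-f(0)|>c$ over $\Sigma(L)$, for the design $t_i=i/n$, $i\in\mathbb Z$, and i.i.d. errors with known density $p$.

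**Theorem 3.** *Let $p$ be log-concave, zero on $(-\infty,0)$ and continuous on $(0,\infty)$, with $p(0+)=\lambda>0$. Then for all $n$ and $c$,*

$$R_n(c;p)\le1-\frac1{\Theta(2\lambda nc^2/L)}. \tag{17}$$

*The difference between the two sides tends to zero as $n\to\infty$, uniformly in $c>0$. Equality holds if $p$ is exponential and $cn/L$ is an integer.*

**Proof.** Put $z=2\lambda nc^2/L$ and $d_i=L|i|/n$. For $v\ge0$, the sum $\sum_{i\in\mathbb Z}(v-|i|)_+$ is the linear interpolation of $v^2$ between integers. Therefore

$$\frac{nx^2}{2L}\le\sum_{i\in\mathbb Z}(x-2d_i)_+\le\frac{nx^2}{2L}+\frac L{2n},\qquad x\ge0, \tag{18}$$

with equality on the left when $nx/(2L)$ is an integer. Apply Theorem 2 to the observations with $|i|\le J$ and let $J\to\infty$. By (5) and (18) this gives (17). Proposition 1 gives the statement about equality.

Now fix $z>0$, so that $c$ is of order $n^{-1/2}$. Fix also $\gamma>1$ and an integer $k_0$, and put $s_k=2\gamma ck$ for $0\le k\le k_0$. Let $Q_p$ be the law of the data under the function $f_0$ from (10), and let $\bar F(x)=\int_x^\infty p$.

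For a given $k$ put $x_i=(s_k-2d_i)_+$. Then $\max_ix_i\to0$ and $\lambda\sum_ix_i\to z\gamma^2k^2$. Since $\bar F(x)=1-\lambda x+o(x)$,

$$Q_p(M\ge s_k)=\prod_i\bar F(x_i)\longrightarrow e^{-z\gamma^2k^2}. \tag{19}$$

Both $Q_p(\,\cdot\mid M\ge s_k)$ and $P_{f_{s_k}}$ are product measures. After subtraction of $d_i+x_i$, their $i$th factors have densities $p(y+x_i)/\bar F(x_i)$ and $p(y)$ on $y>0$. The $L_2$ distance between the square roots of these densities is at most

$$\Big(\int_0^\infty\big(\sqrt{p(y+x_i)}-\sqrt{p(y)}\big)^2d y\Big)^{1/2}+1-\sqrt{\bar F(x_i)}.$$

On $(0,\infty)$ the function $\sqrt p$ is uniformly continuous and has finite variation $v_p$. The integral is therefore at most

$$v_p\,x_i\sup_{y>0}\big|\sqrt{p(y+x_i)}-\sqrt{p(y)}\big|=o(x_i).$$

Since $\sum_ix_i$ is bounded, the sum of the squared Hellinger distances tends to zero. So does the total variation distance between the two product measures.

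Let an estimator have maximal risk $r$. The events $\{|\hat T-s_k|\le c\}$ are disjoint, whence

$$1\ge\sum_{k=0}^{k_0}Q_p\big(|\hat T-s_k|\le c,\ M\ge s_k\big)\ge(1-r-o(1))\sum_{k=0}^{k_0}Q_p(M\ge s_k).$$

The remainder does not depend on the estimator. Use (19), and then let $\gamma\downarrow1$ and $k_0\to\infty$. Together with (17), this proves convergence for each $z$.

Both sides of (17) are monotone in $z$. The right side is continuous, with limits $1$ at zero and $0$ at infinity. Hence the convergence is uniform. ∎

For example, the minimax median error corresponds asymptotically to $\Theta(z)=2$, that is, to $z\approx0.349$. The estimator $M(Y)-c$ needs $z=\log2\approx0.693$, and hence about twice as many observations for the same accuracy. The gain is smaller at high confidence levels.

**Remark.** The value $R_n(c;p)$ does not change if randomization is forbidden. Average the density of $Y_0$ over the cells of the grid $J^{-1}\mathbb Z$. This changes the law of the data by $o(1)$ in total variation as $J\to\infty$, uniformly in $f$. Under the averaged law, the even and odd binary digits of the fractional part of $JY_0$ give two independent uniform variables, independent of the integer part. One restores a fractional part, and the other supplies the randomization.

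In the next two problems, the risk is (2), with the supremum over $\mathcal P(\lambda)$. In both, $\mathcal K$ is closed by the Arzelà–Ascoli theorem.

**Corollary 2.** *Let $\mathcal F$ consist of the convex functions in $\Sigma(L)$, let $T(f)=f(0)$, and let $t_i=i/n$, $|i|\le n$. If $2\lambda nc^2/L\to z\in(0,\infty)$, then*

$$R(c)\longrightarrow1-\Big(1+\sum_{k=1}^\infty zk^2e^{-zk^2}K_1(zk^2)\Big)^{-1},$$

*where $K_1$ is the modified Bessel function of the second kind.*

**Proof.** Here $u_i=L|t_i|$. Taking a supporting line at zero shows that

$$M(y)=\max_{|b|\le L}\min_i(y_i-bt_i).$$

For $x>0$ define the independent variables

$$V_\pm=\max_{\pm i>0}\frac{(x-\eta_i)_+}{L|t_i|}.$$

The event $X\ge x$ means that $\eta_0\ge x$ and that $V_\pm\le1\mp b/L$ for some $|b|\le L$. The latter condition is equivalent to $V_++V_-\le2$.

If $\lambda nx^2/(2L)\to a>0$, then $P(\eta_0\ge x)\to1$, and for $v>0$,

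$$P(V_\pm\le v)=\exp\Big(-\lambda\sum_{i=1}^n(x-vLi/n)_+\Big)\longrightarrow e^{-a/v}.$$

Thus $V_\pm$ converge in law to $a/E_\pm$, where $E_\pm$ are independent standard exponentials. The event $a/E_++a/E_-\le2$ means that $E_\pm>a/2$ and $(E_+-a/2)(E_--a/2)\ge a^2/4$. Its probability is

$$e^{-a}\int_0^\infty\exp\Big(-v-\frac{a^2}{4v}\Big)\,dv=ae^{-a}K_1(a).$$

Take $x=2ck$ in (4). Since $P(X>2c)$ has a limit below one, (16) justifies passing to the limit in the sum. ∎

**Corollary 3.** *Let $\mathcal F=\Sigma(L)$ on $[0,1]$, let $T(f)=\max f$, and let $t_i=i/n$, $0\le i\le n$. Put $\psi_n=(L\log n/(2\lambda n))^{1/2}$. If $v>0$ and $1/v$ is not an integer, then*

$$R(v\psi_n/2)\longrightarrow1-\frac1{\lceil1/v\rceil}.$$

Thus the optimal coverage probability has a staircase limit, with values $1,\frac12,\frac13,\dots$

**Proof.** Here $u=0$ and $X=\max_te(t)$, where $e(t)=\min_i(\eta_i+L|t-t_i|)$ is $L$-Lipschitz. For $x=\gamma\psi_n$ with $\gamma>0$ fixed,

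$$P(e(t)>x)=\exp\Big(-\lambda\sum_i(x-L|t-t_i|)_+\Big).$$

This is $(1+o(1))n^{-\gamma^2/2}$ uniformly on $[x/L,1-x/L]$, and at most $(1+o(1))n^{-\gamma^2/4}$ on $[0,1]$.

One can choose $n^{1/2-o(1)}$ points in the first interval for which these events are independent. If $\gamma<1$, at least one of them occurs with probability tending to one.

If $\gamma>1$, take a grid of step $\varepsilon\psi_n/L$. It has $O(\sqrt n)$ points, of which $O(1)$ lie within $x/L$ of an endpoint. The union bound gives $P(X>(\gamma+\varepsilon)\psi_n)\to0$.

Hence $X/\psi_n\to1$ in probability. Put $j=\lceil1/v\rceil$. The terms $k<j$ in (4) tend to one, and $q_j=P(X>jv\psi_n)\to0$. By (16), the sum of the terms $k\ge j$ is at most $jq_j/(1-q_j)$, which tends to zero. ∎

## 5 Proof of Lemmas

**Proof of Lemma 1.** Let $m_\varepsilon$ be the measure $m$ shifted to the right by $\varepsilon>0$, and let $U_\varepsilon=\sum_{k\ge0}m_\varepsilon^{*k}$. This measure is finite on bounded sets, and $W(y)\ge m_\varepsilon([0,y])$ for $y\ge0$. We claim that for all $x\ge0$ and $b\in\mathbb R$,

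$$\int_{[0,x]}W(b-s)\,U_\varepsilon(ds)\ge U_\varepsilon([0,x])-1. \tag{20}$$

For $b<0$ the integral equals $U_\varepsilon([0,x])$. For $b\ge0$, put $b'=\min(b,x)$. The integral is then at least

$$U_\varepsilon((b',x])+(m_\varepsilon*U_\varepsilon)([0,b']).$$

Since $m_\varepsilon*U_\varepsilon=U_\varepsilon-\delta_0$, this proves (20).

Fix $S>0$ and put $Z_{\varepsilon,S}=EU_\varepsilon([0,\min(X,S)])$. Integrate (9) over $[0,S]$ with respect to $U_\varepsilon$. Fubini's theorem and (20), with $x=\min(M,S)$ and $b=\hat\theta$, give

$$Z_{\varepsilon,S}-1\le rZ_{\varepsilon,S}.$$

Finally,

$$U_\varepsilon([0,x])=1+\sum_{k\ge1}m^{*k}((0,x-k\varepsilon]).$$

The law of $X$ has no atoms, so monotone convergence yields $Z_{\varepsilon,S}\to Z$ as $\varepsilon\downarrow0$ and $S\uparrow\infty$. ∎

**Proof of Lemma 2.** The set (11) is nonempty, since any element of $\mathcal K$ can be shifted down into it. It is closed, stable under maxima, and bounded above by $(s,s+u)$. Choose for each coordinate an element that nearly attains the supremum of that coordinate, and take the maximum of these elements. Passing to the limit shows that the set contains its coordinatewise supremum. For $s=0$ and $C=\emptyset$, this gives $(0,u)\in\mathcal K$.

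If $y\ge u$, then $(0,u)$ belongs to (11), so $g_i^C(y)\ge u_i$. If $|y_i-y_i'|\le\delta$ on $C$, then $g^C(y)-\delta\le g^C(y')$, and the same holds with $y$ and $y'$ interchanged. This proves continuity.

Put $g=g^I(y)$. If $\vartheta\in\mathcal K$ and $\vartheta_i\le y_i$ for all $i$, then $\vartheta-(\vartheta_T-s)_+\le g$. It follows that $g_T=\min(s,M(y))$.

Suppose $y\in A_C$. Then $g^C(y)$ satisfies all the constraints defining $g$, so $g^C(y)=g$. Hence $M(y)\ge s$ and $C=\{i:g_i=y_i\}$. In particular, the sets $A_C$ are disjoint.

Conversely, suppose $M(y)\ge s$, and put $C=\{i:g_i=y_i\}$ and $h=g^C(y)$. Then $h\ge g$, and it remains to prove that $h=g$. If not, let $\Delta>0$ be the largest coordinate of $h-g$. Choose $0<\delta\le\Delta$ with $\delta\le y_i-g_i$ for all $i\notin C$. The vector

$$g'=\max(g,\ h-\Delta+\delta)$$

belongs to $\mathcal K$, dominates $g$, and differs from it. Since $g'\le h$, it satisfies $g'_T\le s$ and the constraints on $C$. Since $g'\le g+\delta$, it satisfies the constraints off $C$. This contradicts the maximality of $g$. Therefore $h=g$ and $y\in A_C$. ∎

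**Proof of Lemma 3.** Each vector has independent coordinates, so it suffices to compare one coordinate. We have $D_i^x=Y_i$ if $Y_i<u_i+x$, and $D_i^x=u_i+x+\eta_i$ otherwise.

For $y<u_i$, the probability $P(D_i^x>y)=P(Y_i>y)$ does not depend on $x$. For $y\ge u_i$,

$$P(D_i^0>y)=P(Y_i\ge u_i)\,e^{-\lambda(y-u_i)},$$

whereas

$$P(D_i^x>y)=\begin{cases}P(Y_i>y),&u_i\le y<u_i+x,\\[2pt] P(Y_i\ge u_i+x)\,e^{-\lambda(y-u_i-x)},&y\ge u_i+x.\end{cases}$$

Since $u_i-f(t_i)\ge0$, Assumption 1 and a passage to left limits give

$$P(Y_i\ge u_i+v)\le e^{-\lambda v}P(Y_i\ge u_i),\qquad v\ge0.$$

Thus $P(D_i^x>y)\le P(D_i^0>y)$ in both cases. For exponential errors with rate $\lambda$, all these inequalities are equalities. ∎

## References

[1] Armstrong, T.B. and Kolesár, M. (2018) Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

[2] Baldin, N. and Reiß, M. (2016) Unbiased estimation of the volume of a convex body. *Stochastic Process. Appl.* **126** 3716–3732.

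[3] Bertin, K. (2004) Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli* **10** 873–888.

[4] Cohen, G., Gaubert, S. and Quadrat, J.-P. (2004) Duality and separation theorems in idempotent semimodules. *Linear Algebra Appl.* **379** 395–422.

[5] Compton, S. and Valiant, G. (2025) Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[6] Donoho, D.L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[7] Gijbels, I., Mammen, E., Park, B.U. and Simar, L. (1999) On estimation of monotone and concave frontier functions. *J. Amer. Statist. Assoc.* **94** 220–228.

[8] Hall, P. and Van Keilegom, I. (2009) Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* **15** 614–633.

[9] Huber, P.J. (1968) Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* **10** 269–278.

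[10] Jirak, M., Meister, A. and Reiß, M. (2014) Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42** 1970–2002.

[11] Juditsky, A.B. and Nemirovski, A.S. (2009) Nonparametric estimation by convex programming. *Ann. Statist.* **37** 2278–2300.

[12] Korostelev, A.P. (1993) An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Teor. Veroyatnost. i Primenen.* **38** 875–882.

[13] Korostelev, A.P., Simar, L. and Tsybakov, A.B. (1995) Efficient estimation of monotone boundaries. *Ann. Statist.* **23** 476–489.

[14] Korostelev, A.P. and Spokoiny, V.G. (1996) Exact asymptotics of minimax Bahadur risk in Lipschitz regression. *Statistics* **28** 13–24.

[15] Pinsker, M.S. (1980) Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

[16] Polyanskiy, Y. and Wu, Y. (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

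[17] Puhalskii, A. and Spokoiny, V. (1998) On large-deviation efficiency in statistical inference. *Bernoulli* **4** 203–272.

[18] Reiß, M. and Selk, L. (2017) Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* **23** 1022–1055.

[19] Zeytinoglu, M. and Mintz, M. (1984) Optimal fixed size confidence procedures for a restricted parameter space. *Ann. Statist.* **12** 945–957.
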